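\documentclass[final,3p,times]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{frontmatter}

\title{On the predefined settling-time bound of a non-autonomous controller
for integrator chains: a short proof, and when Lyapunov stability holds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A theorem of Gómez-Gutiérrez turns a stabilizing feedback for an auxiliary
system, with settling-time bound $T_f\le+\infty$ and a terminal decay
condition, into a time-varying controller for a perturbed chain of
integrators. A robust autonomous feedback takes over after a chosen time
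$T_c$. The theorem asserts fixed-time stability with $T_c$ as an Upper Bound of
the Settling Time (\textit{UBST}). We give a short proof, from one scalar
identity and under the original hypotheses, that $T_c$ is a \textit{UBST} for
every $T_f$, and that the closed loop is fixed-time stable when $T_f<+\infty$.

The one remaining assertion, Lyapunov stability when $T_f=+\infty$, is false in
general, as we show with a discontinuous feedback for the double integrator.
It holds exactly when the decay condition also holds jointly as the initial
state tends to zero.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A control loop that must meet a deadline needs an Upper Bound of the Settling
Time (\textit{UBST}) valid for all initial states. An asymptotically stable
system with such a bound is called fixed-time stable. The bound can be enforced
by autonomous nonlinear feedback~\cite{Polyakov}, or by gains that blow up at
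the deadline~\cite{Song}. Gómez-Gutiérrez~\cite[Theorem~1]{GG} combined the two
approaches. A feedback that stabilizes an auxiliary system, with settling time
at most $T_f\le+\infty$, is rescaled by a time-varying gain so that a chain of
integrators settles within a chosen time $T_c$. The gain is bounded if
$T_f<+\infty$.

The proof in~\cite{GG} has several stages. It changes coordinates, treating the
last equation separately. It then changes time, through a lemma on regular
parametrized curves, and estimates the transformed disturbance. Finally, it
transports the settling-time function back to the original time. The observer
version in~\cite[Appendix~B]{Methodology} also changes coordinates and time in
successive stages. Earlier, Chitour, Ushirobira and
Bouhemou~\cite[Section~3]{Chitour} gave a compact matrix derivation of a
related transformation, with other weights and another controller, using
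identities for dilations.

We use the same substitution as~\cite{GG}. It is the classical one for
Euler--Cauchy equations, and we claim no novelty for it. The simplification
lies in the argument. Once the input is regarded as an $(n+1)$-st coordinate,
the control law is one more line of the substitution. A single use of the
product rule then identifies the two systems, and the decay hypothesis
of~\cite{GG} says directly that the state reaches the origin. Regular curves,
dilation identities, the disturbance estimate and the transport of settling
times are not needed.

The same identity decides Lyapunov stability, which is part of the definition
of fixed-time stability but is not addressed in the proof in~\cite{GG}. Under
the hypotheses of~\cite{GG} (Assumptions~\ref{A1} and~\ref{A2} below), we prove
that:
\begin{enumerate}
\item $T_c$ is a \textit{UBST}, whether $T_f$ is finite or not;
\item if $T_f<+\infty$, the closed loop is fixed-time stable;
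\item if $T_f=+\infty$, it is fixed-time stable if and only if the decay
hypothesis also holds jointly as the initial state tends to zero;
\item this last condition can fail.
\end{enumerate}
Thus one clause of the literal statement in~\cite{GG}, unconditional Lyapunov
stability for $T_f=+\infty$, is refuted here. Everything else in that statement
is proved with no added hypothesis.

That a bounded gain transfers Lyapunov stability was already used for
differentiators in~\cite[Proposition~1]{Differentiators}, and bounded-gain
controllers are developed further in~\cite{Chapter}. Singular gains are known
to obstruct stability that is \emph{uniform} in the starting
time~\cite{Limitations}.\footnote{References~\cite{Chapter,Limitations} are
cited from memory, and their proofs have not been compared with ours.} In our
example, stability fails with the starting time fixed. The example relies on
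small solutions that linger for a long time, an idea suggested by Bhat and
Bernstein's finite-time stable system whose settling time is unbounded near the
origin~\cite{Bhat}.

\textbf{Notation:} $\|\cdot\|$ is the Euclidean norm, a dot denotes $d/dt$, a
prime denotes $d/d\tau$, and $e^{-\infty}=0$. As in~\cite{GG}, $t_0$ is both
the initial time and the time at which the gain is started.

Section~\ref{Sec:Prelim} fixes the definitions. Section~\ref{Sec:Main} contains
the theorem and its proof. Section~\ref{Sec:Example} gives the counterexample,
on which that proof does not depend, and Section~\ref{Sec:Conclusion}
concludes.

\section{Preliminaries}
\label{Sec:Prelim}

Solutions are taken in the sense of Filippov~\cite{Filippov}. They are locally
absolutely continuous and satisfy the equations almost everywhere, with the
feedback taking a value in its Filippov set. At a switching time, solutions are
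joined by continuity. The phrase ``all solutions'' includes all admissible
disturbances.

\begin{definition}
A system is \emph{Lyapunov stable} if for each $\varepsilon>0$ there is $r>0$
such that all solutions with $\|x(t_0)\|\le r$ satisfy
$\|x(t)\|\le\varepsilon$ for $t\ge t_0$. It is \emph{asymptotically stable} if,
in addition, solutions exist from every initial state, and all of them extend
to $[t_0,+\infty)$ and tend to zero.
\end{definition}

In particular, a solution of a Lyapunov stable system that starts at the origin
stays there.

\begin{definition}
The \emph{settling time} $T(x_0,t_0)\in[0,+\infty]$ is the infimum of the
$\xi\ge0$ such that all solutions with $x(t_0)=x_0$ vanish on
$[t_0+\xi,+\infty)$. A \textit{UBST} is a finite bound for $T$ that is
independent of $(x_0,t_0)$. A system is \emph{fixed-time stable} if it is
asymptotically stable and has a \textit{UBST}.\footnote{The settling time
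in~\cite{GG} only requires arrival at the origin, so our bound implies the one
stated there. For the auxiliary system below the two notions agree: its
admissible disturbances remain admissible after a forward shift in time, so
stability keeps a solution at the origin once it arrives.}
\end{definition}

\subsection{Time-scale transformation}
\label{Sec:Scale}

Let $\alpha,T_c>0$, $T_f\in(0,+\infty]$ and $\eta=1-e^{-\alpha T_f}$. On
$I=[t_0,t_0+T_c)$, define
\begin{equation}
\label{Eq:Gain}
\tau(t)=-\frac1\alpha\ln\Bigl(1-\frac{\eta(t-t_0)}{T_c}\Bigr),\qquad
\kappa(t)=\frac{\eta}{\alpha(T_c-\eta(t-t_0))},\qquad
\Omega=\diag(1,\kappa,\ldots,\kappa^{n-1}).
\end{equation}
Then $\dot\tau=\kappa$ and $\dot\kappa=\alpha\kappa^2$, and $\tau$ is a
diffeomorphism of $I$ onto $[0,T_f)$.

The substitution $x(t)=\Omega(t)y(\tau(t))$ may be applied to Filippov
solutions just as to classical ones. It preserves local absolute continuity and
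null sets of times. Moreover, each $\Omega(t)$ is linear and invertible, so it
preserves neighborhoods and null sets of states. Hence the Filippov set of a
feedback $\kappa^n\upsilon(\Omega^{-1}\,\cdot\,)$ at $x$ is $\kappa^n$ times
that of $\upsilon$ at $y$.

\section{Main Result}
\label{Sec:Main}

The plant has state $x=[x_1,\ldots,x_n]^T$ and equations
\begin{equation}
\label{Eq:Plant}
\dot x_i=x_{i+1}\quad(i=1,\ldots,n),\qquad x_{n+1}:=u+\delta,
\end{equation}
where $\delta$ is measurable and $|\delta(t)|\le L$. The auxiliary system has
state $y=[y_1,\ldots,y_n]^T$, initial state $y(0)=y_0$, and equations
\begin{equation}
\label{Eq:Aux}
y_i'=y_{i+1}-\alpha(i-1)y_i\quad(i=1,\ldots,n),\qquad
y_{n+1}:=\upsilon(y)+\pi,
\end{equation}
where $\pi$ is measurable and
$|\pi(\tau)|\le L(\alpha\eta^{-1}T_ce^{-\alpha\tau})^n$. On $[0,T_f)$, these
are exactly the disturbances given by $\pi(\tau(t))=\kappa(t)^{-n}\delta(t)$.
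The following hypotheses are those of~\cite{GG}.

\begin{assumption}
\label{A1}
The feedback $u=w_L(x)$ makes~\eqref{Eq:Plant} asymptotically stable.
\end{assumption}

\begin{assumption}
\label{A2}
System~\eqref{Eq:Aux} is asymptotically stable, its settling time satisfies
$\mathcal T(y_0)\le T_f$ for all $y_0$, and each of its solutions satisfies
\begin{equation}
\label{Eq:Decay}
\Omega(t)\,y(\tau(t))\to0\qquad\text{as }t\uparrow t_0+T_c.
\end{equation}
\end{assumption}

We say that~\eqref{Eq:Decay} holds \emph{jointly as $y_0\to0$} if for each
$\varepsilon>0$ there are $r>0$ and $t_1\in I$ such that all solutions with
$\|y_0\|\le r$ satisfy $\|\Omega(t)y(\tau(t))\|\le\varepsilon$ on
$[t_1,t_0+T_c)$.

\begin{theorem}
\label{Th:Main}
Under Assumptions~\ref{A1} and~\ref{A2}, apply to~\eqref{Eq:Plant} the control
\begin{equation}
\label{Eq:Control}
u=\begin{cases}
\kappa(t)^n\,\upsilon(\Omega(t)^{-1}x), & t\in I,\\
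w_L(x), & t\ge t_0+T_c.
\end{cases}
\end{equation}
\begin{enumerate}
\item[(a)] Closed-loop solutions exist from every initial state. All of them
extend to $[t_0,+\infty)$ and vanish for $t\ge t_0+T_c$. Thus $T_c$ is a
\textit{UBST}.
\item[(b)] If $T_f<+\infty$, the closed loop is fixed-time stable.
\item[(c)] If $T_f=+\infty$, the closed loop is fixed-time stable if and only
if~\eqref{Eq:Decay} holds jointly as $y_0\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
On $I$, write $x_i(t)=\kappa^{i-1}y_i(\tau(t))$ for $i\le n$. By the
definitions of $u$ and $\pi$, this also holds for $i=n+1$. Since
$\dot\tau=\kappa$ and $\dot\kappa=\alpha\kappa^2$, the product rule gives
\begin{equation}
\label{Eq:Identity}
\dot x_i-x_{i+1}=\kappa^i\bigl(y_i'+\alpha(i-1)y_i-y_{i+1}\bigr),
\qquad i=1,\ldots,n.
\end{equation}
So the closed-loop solutions on $I$ are exactly the functions
$x=\Omega\,y(\tau)$ with $y$ a solution of~\eqref{Eq:Aux}. They therefore exist
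on all of $I$, and~\eqref{Eq:Decay} says that they tend to the origin as
$t\uparrow t_0+T_c$. By Assumption~\ref{A1}, the time-invariant feedback $w_L$
then keeps them there. This proves~(a).

Only Lyapunov stability on $I$ remains. As~\eqref{Eq:Aux} is Lyapunov stable
and $y_0=\Omega(t_0)^{-1}x_0$, we have $y\to0$ uniformly as $x_0\to0$. Hence
$x=\Omega\,y(\tau)\to0$ uniformly on any part of $I$ where $\kappa$ is bounded.
If $T_f<+\infty$, then $\eta<1$ and $\kappa$ is bounded on all of $I$, which
proves~(b). If $T_f=+\infty$, then $\kappa$ is bounded on each
$[t_0,t_1]\subset I$, and the joint condition gives $\|x\|\le\varepsilon$ on
the rest of $I$. Conversely, Lyapunov stability gives the joint condition with
$t_1=t_0$. This proves~(c).
\end{proof}

\begin{corollary}
\label{Cor:Uniform}
Under Assumptions~\ref{A1} and~\ref{A2} with $T_f=+\infty$, the closed loop is
fixed-time stable if the limit~\eqref{Eq:Decay} is uniform over all solutions
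starting in some neighborhood of the origin. This is the case if $\mathcal T$
is bounded near the origin, or if $L=0$ and $\upsilon$ is linear.
\end{corollary}

\begin{proof}
A uniform limit implies the joint condition. If $\mathcal T\le M<+\infty$ near
the origin, all solutions starting there vanish for $\tau>M$. In the linear
case, $\Omega(t)y(\tau(t))=\Phi(t)y_0$ for a matrix $\Phi(t)$, whose columns
tend to zero by~\eqref{Eq:Decay}.
\end{proof}

\begin{remark}
Each of the three designs in~\cite[Section~4.1]{GG} is either linear and
unperturbed or has $T_f<+\infty$, so none is affected by the condition in~(c).
The theorem of~\cite{GG} also holds word for word under either of two readings.
One takes~\eqref{Eq:Decay} to be locally uniform, and
Corollary~\ref{Cor:Uniform} applies. The other imposes on the closed loop the
standing assumption of asymptotic stability made in~\cite[Section~2]{GG}, and
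then (a) is the whole theorem.
\end{remark}

The settling-time formula, a step of the proof in~\cite{GG}, is now a
consequence. (The factor $\alpha$ in its exponent is missing
in~\cite[Corollary~1]{GG}.)

\begin{corollary}
Under Assumptions~\ref{A1} and~\ref{A2}, the closed loop has settling time
\[
T(x_0,t_0)=\eta^{-1}T_c\bigl(1-e^{-\alpha\mathcal T(y_0)}\bigr),
\qquad y_0=\Omega(t_0)^{-1}x_0.
\]
\end{corollary}

\begin{proof}
Let $t\in I$. By~\eqref{Eq:Identity} and~(a), all solutions from $x_0$ vanish
on $[t,+\infty)$ exactly when all auxiliary solutions from $y_0$ vanish on
$[\tau(t),T_f)$. Since $\mathcal T(y_0)\le T_f$, this means
$\tau(t)\ge\mathcal T(y_0)$. Inverting $\tau$ gives the formula. If no such $t$
exists, both sides equal $T_c$.
\end{proof}

\section{Example: a closed loop with a predefined \textit{UBST} that is not
Lyapunov stable}
\label{Sec:Example}

We show that the condition in Theorem~\ref{Th:Main}(c) does not follow from the
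assumptions. Take $n=2$, $L=0$, $t_0=0$, $\alpha=T_c=1$ and $T_f=+\infty$, so
that $\kappa=1/(1-t)=e^\tau$. Let
\begin{equation}
\label{Eq:Example}
w_L(x)=-x_1-2x_2,\qquad
\upsilon(y)=-y_2-(2|y_2|+y_1^2)\sign\sigma,\qquad \sigma=2y_1+y_2.
\end{equation}
Discontinuous feedbacks are admitted in~\cite{GG}, and one is used in its
Corollary~5.

\begin{proposition}
With these data, Assumptions~\ref{A1} and~\ref{A2} hold, and solutions
of~\eqref{Eq:Aux} are unique in forward time. However, for $m\ge2$, the
closed-loop solution with $x(0)=[m^{-2},0]^T$ satisfies
\[
|x_2(1-e^{-m})|\ge\frac{e^m}{4m^3}.
\]
Hence the closed loop is not Lyapunov stable.
\end{proposition}

\begin{proof}
Assumption~\ref{A1} holds because $s^2+2s+1$ is Hurwitz.

\emph{Stability of the auxiliary system.} System~\eqref{Eq:Aux} reads
\[
y_1'=y_2=-2y_1+\sigma,\qquad \sigma'=-(2|y_2|+y_1^2)\sign\sigma.
\]
Its right-hand side is measurable and locally bounded, so Filippov solutions
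exist locally. Along them $|\sigma|$ is nonincreasing, and therefore
$|y_1|\le\max\{|y_1(0)|,|\sigma(0)|/2\}$. Thus solutions are bounded, they
exist for all $\tau\ge0$, and the system is Lyapunov stable. A solution that
meets the line $\sigma=0$ stays on it and obeys $y'=-2y$. Off that line the
right-hand side is locally Lipschitz, so forward uniqueness follows. Nonzero
solutions on the line never reach the origin, so the choice $T_f=+\infty$ is
forced.

\emph{Decay.} To complete Assumption~\ref{A2}, we show that $y_1\to0$ and
$e^\tau y_2\to0$. This is clear for solutions that meet the line. For the
others we may assume, by symmetry, that $\sigma>0$ throughout. While
$\sigma>0$,
\begin{equation}
\label{Eq:Monotone}
y_2'=-2(y_2+|y_2|)-y_1^2\le0.
\end{equation}
If $y_2$ were ever negative, $y_1$ would tend to $-\infty$, contrary to
boundedness. So $y_2\ge0$ and $y_2'=-4y_2-y_1^2$. It follows that
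$y_2\le y_2(0)e^{-4\tau}$ and $\int_0^\infty y_1^2\,d\tau\le y_2(0)$. As $y_1$
is monotone, it tends to zero.

\emph{Instability of the closed loop.} Let $y(0)=x(0)=[m^{-2},0]^T$. As long as
$\sigma>0$, equation~\eqref{Eq:Monotone} gives $y_2\le0$, and hence
$y_1''=-y_1^2$ and $0<y_1\le m^{-2}$. If also $\tau\le m$, integration yields
\[
y_2\ge-m^{-4}\tau\ge-m^{-3},\qquad
y_1\ge m^{-2}-\tfrac12m^{-4}\tau^2\ge\tfrac12m^{-2},\qquad
\sigma\ge m^{-2}-m^{-3}>0.
\]
So $\sigma$ has no first zero in $[0,m]$, and these bounds hold on that whole
interval. Consequently
\[
|x_2(1-e^{-m})|=e^m|y_2(m)|=e^m\int_0^m y_1^2\,d\tau\ge\frac{e^m}{4m^3}.
\]
As $m\to+\infty$, this diverges while $x(0)\to0$.
\end{proof}

\section{Conclusion}
\label{Sec:Conclusion}

Under the hypotheses of~\cite{GG}, identity~\eqref{Eq:Identity} gives the
predefined \textit{UBST} in all cases, and fixed-time stability whenever the
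gain is bounded. With a singular gain, every solution still meets the deadline,
but arbitrarily small initial states can produce arbitrarily large transients.
Fixed-time stability then holds exactly under the joint decay condition of
Theorem~\ref{Th:Main}(c).

\begin{thebibliography}{10}

\bibitem{GG}
D.~Gómez-Gutiérrez, On the design of non-autonomous fixed-time controllers with
a predefined upper bound of the settling time, \emph{Int. J. Robust Nonlinear
Control} (2020), doi:10.1002/rnc.4976. Statements and numbering refer to
arXiv:2004.13942.

\bibitem{Polyakov}
A.~Polyakov, Nonlinear feedback design for fixed-time stabilization of linear
control systems, \emph{IEEE Trans. Automat. Control} 57 (2012) 2106--2110.

\bibitem{Song}
Y.~Song, Y.~Wang, J.~Holloway, M.~Krstic, Time-varying feedback for regulation
of normal-form nonlinear systems in prescribed finite time, \emph{Automatica}
83 (2017) 243--251.

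\bibitem{Methodology}
R.~Aldana-López, D.~Gómez-Gutiérrez, M.~T.~Angulo, M.~Defoort, A methodology
for designing fixed-time stable systems with a predefined upper-bound in their
settling time, arXiv:2001.06707 (2020).

\bibitem{Chitour}
Y.~Chitour, R.~Ushirobira, H.~Bouhemou, Stabilization for a perturbed chain of
integrators in prescribed time, arXiv:1908.06782 (2019).

\bibitem{Differentiators}
R.~Aldana-López, R.~Seeber, D.~Gómez-Gutiérrez, M.~T.~Angulo, M.~Defoort,
Designing predefined-time differentiators with bounded time-varying gains,
arXiv:2106.06429 (2021).

\bibitem{Chapter}
R.~Aldana-López, R.~Seeber, H.~Haimovich, D.~Gómez-Gutiérrez, Designing
controllers with predefined convergence-time bound using bounded time-varying
gains, in: \emph{Sliding-Mode Control and Variable-Structure Systems},
Springer, 2023.

\bibitem{Limitations}
R.~Aldana-López, R.~Seeber, H.~Haimovich, D.~Gómez-Gutiérrez, On inherent
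limitations in robustness and performance for a class of prescribed-time
algorithms, \emph{Automatica} 158 (2023).

\bibitem{Bhat}
S.~P.~Bhat, D.~S.~Bernstein, Finite-time stability of continuous autonomous
systems, \emph{SIAM J. Control Optim.} 38 (2000) 751--766.

\bibitem{Filippov}
A.~F.~Filippov, \emph{Differential Equations with Discontinuous Righthand
Sides}, Kluwer, 1988.

\end{thebibliography}

\end{document}
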